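\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{Inverting Interventional SHAP:\\ How Much Can a Small Attribution Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features are routinely discarded, or declared harmless, because their SHAP values are small. For Interventional SHAP, this inference has been justified when the values are exactly zero on the product of the feature supports, and when the background is a product distribution. We settle the remaining case of small values and an arbitrary background. Starting from the leaf formula behind Interventional TreeSHAP, we invert the SHAP operator in closed form. In a model with $d$ inputs, the effect of a feature is at most $2^d-1$ times the variation of its SHAP value, and no smaller factor is valid. In particular, a model with values in $[0,1]$ can depend substantially on a feature throughout the data while the SHAP value of that feature is at most $2^{-d}$ at every input. Up to constants in the exponent, we also determine the best factor for backgrounds with a given number of rows, and for tree ensembles of a given depth and weight.
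\end{abstract}

\noindent\textbf{Keywords:} TreeSHAP, Shapley Values, Feature Selection, Soundness, Explainability

\section{Introduction}

SHAP \citep{lundberg2017} explains a prediction by sharing it among the input features according to their Shapley values \citep{shapley1953}. In its Interventional form, a missing feature is filled in from a background distribution $\mu$, which is usually a sample of the data. For tree ensembles, the resulting values can be computed exactly \citep{lundberg2020}. They are often read globally: a feature whose values are always small is presumed not to matter.

This reading has met several objections. Attributions at a single input can misjudge the local role of a feature \citep{huang2023,bilodeau2024,arenas2026}. Moreover, a model can conceal a feature on the entire dataset by behaving differently away from the data \citep{slack2020}. The natural response is to inspect the SHAP values at more inputs. \citet{bhattacharjee2025} made this precise with the product $\mu^*$ of the marginals of $\mu$, and proved two theorems.
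First, if the SHAP value of a feature, computed with background $\mu$, is exactly zero on the support of $\mu^*$, then the model ignores that feature there.
Second, if a $[0,1]$-valued model has mean absolute SHAP value $\epsilon$, computed \emph{and} averaged with $\mu^*$, then the feature can be removed with mean squared error at most $d^2\epsilon$ under $\mu^*$.

These authors point to exact vanishing as a drawback of their first theorem, and their second theorem avoids it by changing the background. This leaves open whether \emph{small} SHAP values, computed with the original background, allow one to discard a feature. We know of no quantitative answer in either direction. The question matters for two reasons.
\begin{itemize}
\item \textbf{Feature selection:} Computed attributions are rarely exactly zero. Moreover, a sample of rows is almost never a product distribution, even when the features are independent in the population.
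\item \textbf{Auditing:} An auditor may be free to request explanations at any input, yet have no control over the background.
\end{itemize}

Our tool is the analysis of Interventional TreeSHAP by \citet{laberge2022}. They reduce a model to a single leaf by linearity, view the leaf as an \texttt{AND} function, and remove its dummy features, after which a single ratio of factorials remains. The same ratio appears for conjunctive rules in \citet{ieong2005}. We show that, once averaged over the background, this leaf formula can be run backwards. Since leaves determine measures, the resulting inverse applies to every bounded model. This gives four results.
\begin{enumerate}
\item We recover the effect of a feature from the SHAP values of that feature alone. The formula amplifies errors by at most $2^d-1$, and this constant is optimal. For product backgrounds, it improves the factor $d^2$ above to $2d-1$.
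\item We answer the question negatively for any subexponential loss. A feature can have SHAP values at most $2^{-d}$ everywhere, although removing it costs a constant error under both $\mu$ and $\mu^*$.
\item For ensembles of depth $D$ and relative weight $V\geq D^3$, the best factor is $\exp\Theta(\min\{D,\sqrt{D\log V}\})$, regardless of the number of features.
\item For \emph{every} background of $m$ rows without ties, the best factor is $(1+d/m)^{\Theta(m)}$. It can be superpolynomial even when all features are binary.
\end{enumerate}

\textbf{Section \ref{sec:problem}} states the problem and \textbf{Section \ref{sec:leaves}} recalls the leaf formula. \textbf{Section \ref{sec:inverse}} derives the inverse and the sharp constant. We treat tree ensembles in \textbf{Section \ref{sec:ensembles}}, small backgrounds and binary features in \textbf{Section \ref{sec:small}}, and conclude in \textbf{Section \ref{sec:conclusion}}.

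\section{Discarding Features via Shapley Values}\label{sec:problem}

\subsection{Interventional SHAP}

All models are bounded Borel functions, $\|\cdot\|$ is the supremum norm, and $[n]:=\{1,\ldots,n\}$. There are $d\geq2$ features, and we study the last one. We set $n:=d-1$ and write an input as $(x,a)\in\R^n\times\R$. The background $\mu$ is a probability distribution on $\R^d$.

Given a baseline $z\sim\mu$ and a set $S\subseteq[n]$, let $r_S^z(x)\in\R^n$ agree with $x$ on $S$ and with $z$ on $[n]\setminus S$.

\begin{definition}[Interventional SHAP]
The SHAP value of the last feature for a model $f:\R^d\to\R$ is
\begin{equation}\label{eq:shap}
\phi^f(x,a):=\sum_{S\subseteq[n]}W(|S|,d)\,\E\big[f(r_S^z(x),a)-f(r_S^z(x),z_d)\big],
\qquad W(k,d):=\frac{k!\,(d-k-1)!}{d!}.
\end{equation}
\end{definition}

The weights in Equation \ref{eq:shap} sum to one.

\subsection{Soundness as an Inverse Problem}

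We measure the effect of the last feature by
\[
\osc(f):=\sup_{x,a,b}|f(x,a)-f(x,b)|.
\]
Freezing that feature at any value changes the predictions by at most $\osc(f)$.

\begin{definition}[Soundness Constant]
$K(\mu)$ is the least $K\leq\infty$ such that $\osc(f)\leq K\osc(\phi^f)$ for all models $f$.
\end{definition}

In particular, if $|\phi^f|\leq\epsilon$ everywhere, then $\osc(f)\leq2K(\mu)\epsilon$. The constant is governed by one averaging operator on functions $g:\R^n\to\R$,
\begin{equation}\label{eq:M}
Mg(x):=\sum_{S\subseteq[n]}W(|S|,n+1)\,\E\,g(r_S^z(x)).
\end{equation}

\begin{lemma}[Operator Reduction]\label{lem:reduction}
For all $a,b\in\R$,
\[
\phi^f(\cdot,a)-\phi^f(\cdot,b)=M\big(f(\cdot,a)-f(\cdot,b)\big),
\]
and $K(\mu)=\sup_{g\neq0}\|g\|/\|Mg\|$. If $f(x,a)=s(a)g(x)$ with $\E[s(z_d)\mid z_1,\ldots,z_n]=0$, then $\phi^f(x,a)=s(a)Mg(x)$.
\end{lemma}
\begin{proof}
The subtracted term in Equation \ref{eq:shap} does not depend on $a$. This gives the identity and the upper bound on $K(\mu)$. The model $f=\one(a>0)g(x)$ has $\osc(f)=\|g\|$ and $\osc(\phi^f)=\|Mg\|$, which gives the lower bound. Under the last hypothesis, the subtracted term has mean zero.
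\end{proof}

A toy example explains why we inspect $\phi^f$ at all inputs instead of averaging it over $\mu^*$. Let $d=3$, let $z_1=z_2$ be uniform on $[m]$, and let $z_3$ be an independent fair sign. Take $f=\operatorname{sign}(a)g(x)$, where $g(x)=1$ if $x_1\neq x_2$ and $g(x)=-2$ otherwise. For distinct $x_1,x_2\in[m]$,
\[
Mg(x)=\frac13\cdot1+\frac13\Big(1-\frac3m\Big)+\frac13\cdot(-2)=-\frac1m,
\]
whereas $Mg(x)=-1-1/m$ when $x_1=x_2\in[m]$. Thus $\E_{\mu^*}|\phi^f|=2/m$ is arbitrarily small, although the last feature always matters. Here the dependence is still visible at some inputs. We shall see that in high dimension it can be hidden at all of them.

\section{Leaves and Ensembles}\label{sec:leaves}

\begin{definition}[Leaf and Ensemble]
A leaf on a set $T$ of features is a product $u_T(x)=\prod_{j\in T}u_j(x_j)$, where each $u_j$ is the indicator of a Borel set. An ensemble is a finite linear combination of leaves. It has depth $D$ if each leaf involves at most $D$ features. Its weight is the sum of the absolute values of its coefficients.
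\end{definition}

This covers both threshold and categorical splits. For instance, an average of trees with at most $L$ leaves each and outputs in $[-1,1]$ has weight at most $L$. A leaf may always be padded with factors $u_j\equiv1$. For $B\subseteq T$, we write $\bar u_B:=\E\,u_B(z)$.

Consider one leaf, one input and one baseline. Let $S_X$ be the features whose condition only the input satisfies, and $S_Z$ those whose condition only the baseline satisfies. \citet{laberge2022} show that all Shapley values vanish if some condition rejects both points, and that otherwise each feature of $S_X$ receives $W(|S_X|-1,|S_X|+|S_Z|)$. We need the following averaged form of their calculation.

\begin{lemma}[Leaf Formula]\label{lem:leaf}
On functions that depend only on the features in $T\subseteq[n]$, the operator $M$ coincides with the operator of Equation \ref{eq:M} built from these $|T|$ features alone. In particular,
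\begin{equation}\label{eq:leaf}
Mu_T=\sum_{S\subseteq T}\frac{|S|!\;|T\setminus S|!}{(|T|+1)!}\;\bar u_{T\setminus S}\;u_S.
\end{equation}
Hence $M$ increases neither the depth nor the weight of an ensemble.
\end{lemma}
\begin{proof}
This is the dummy reduction of \citet{laberge2022}. If $j\notin T\cup S$, the sets $S$ and $S\cup\{j\}$ give the same expectation in Equation \ref{eq:M}, and $W(k,n+1)+W(k+1,n+1)=W(k,n)$. We remove the features outside $T$ one at a time. Equation \ref{eq:leaf} follows from $\E\,u_T(r_S^z(x))=u_S(x)\bar u_{T\setminus S}$. Its coefficients are nonnegative and sum to at most one.
\end{proof}

\section{Inverting Interventional SHAP}\label{sec:inverse}

\subsection{Invert the Formula of a Single Leaf}

Each factorial in Equation \ref{eq:leaf} involves only one of the sets $S$, $T\setminus S$ and $T$. Up to rescaling, $M$ is therefore a convolution, which can be inverted by an alternating sum. The sum is a symmetrized form of the one that defines Boolean cumulants \citep{speicher1997}.

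Let $\Pi_k(T)$ be the set of tuples $B=(B_0,\ldots,B_k)$ of disjoint sets with union $T$, where $B_1,\ldots,B_k$ are nonempty and $B_0$ may be empty. Put
\[
w(B):=\frac{(|B_0|+1)!\;|B_1|!\cdots|B_k|!}{|T|!}.
\]
With independent baselines $z^1,z^2,\ldots\sim\mu$, define
\begin{equation}\label{eq:N}
Nh(x):=\sum_{k=0}^n(-1)^k\sum_{B\in\Pi_k([n])}w(B)\;\E\,h\big(x_{B_0},z^1_{B_1},\ldots,z^k_{B_k}\big).
\end{equation}
The argument of $h$ copies $x$ on $B_0$ and copies $z^l$ on $B_l$. For example, when $n=2$,
\[
Nh(x)=3h(x_1,x_2)-\E\big[h(z^1_1,x_2)+h(x_1,z^1_2)+h(z^1_1,z^1_2)-h(z^1_1,z^2_2)\big].
\]

\begin{theorem}[Inversion]\label{thm:inversion}
For every background, $MN$ and $NM$ are the identity on bounded Borel functions. Consequently,
\begin{equation}\label{eq:recover}
f(\cdot,a)-f(\cdot,b)=N\big(\phi^f(\cdot,a)-\phi^f(\cdot,b)\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $u=u_{[n]}$ be a leaf. The expectation in Equation \ref{eq:N} is then $u_{B_0}(x)\bar u_{B_1}\cdots\bar u_{B_k}$. We apply \textbf{Lemma \ref{lem:leaf}} to $u_{B_0}$ and write $U=B_0\setminus S$. The factor $(|B_0|+1)!$ cancels, leaving
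\[
MNu=\sum_{S\subseteq[n]}\frac{|S|!}{n!}\,u_S\sum_{k\geq0}(-1)^k
\sum_{(U,B_1,\ldots,B_k)\in\Pi_k([n]\setminus S)}|U|!\,\bar u_U\prod_{l=1}^k|B_l|!\,\bar u_{B_l}.
\]
Fix $S\neq[n]$. The map $(U,B_1,\ldots,B_k)\mapsto(\emptyset,U,B_1,\ldots,B_k)$ is a bijection from the tuples with a nonempty first entry to those with an empty one. It preserves the product and reverses the sign. So only $S=[n]$ contributes, and $MNu=u$.

Each $u_S$ is itself a leaf on $[n]$ after padding. Thus $M$ and $N$ preserve the finite-dimensional space spanned by the $u_S$, and $MN$ is the identity on that space. It follows that $NMu=u$ as well.

Finally, fix $x$. The three maps sending $h$ to $MNh(x)$, $NMh(x)$ and $h(x)$ are integrals against finite signed measures. These measures agree on all products of Borel sets, so they are equal by the $\pi$--$\lambda$ theorem. Equation \ref{eq:recover} follows from \textbf{Lemma \ref{lem:reduction}}.
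\end{proof}

\begin{corollary}[Dummy Reduction for the Inverse]\label{cor:dummy}
On functions that depend only on the features in $T$, the operator $N$ coincides with the operator of Equation \ref{eq:N} built from these features alone.
\end{corollary}
\begin{proof}
By \textbf{Lemma \ref{lem:leaf}} and \textbf{Theorem \ref{thm:inversion}}, both return a preimage under $M$, and $M$ is injective.
\end{proof}

\subsection{Sample the Inverse}

\textbf{Algorithm \ref{alg:recombine}} samples the terms of Equation \ref{eq:N}. Given a tuple $B$, exactly $|B_0|+1$ of the $2^d-1$ sets $C$ have consecutive gaps $|B_1|,\ldots,|B_k|$. For each of them, the permutation places the right features in the right blocks with probability $|B_0|!\cdots|B_k|!/n!$. Hence $B$ has probability $w(B)/(2^d-1)$, and the output $(y,\sigma)$ satisfies
\begin{equation}\label{eq:sample}
Nh(x)=(2^d-1)\,\E[\sigma h(y)].
\end{equation}

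\begin{algorithm}[h]
\caption{Signed Recombination}\label{alg:recombine}
\begin{algorithmic}[1]
\Procedure{Recombine}{$x$}
\State Draw a uniform permutation $\pi$ of $[n]$;
\State Draw a uniform nonempty set $C=\{c_0<\cdots<c_k\}\subseteq\{0,\ldots,n\}$;
\State $y=x$;
\For{$l=1,\ldots,k$}
\State Draw $z^l\sim\mu$ and set $y_{\pi(j)}=z^l_{\pi(j)}$ for all $c_{l-1}<j\leq c_l$;
\EndFor
\State \Return $y$ and $\sigma=(-1)^k$;
\EndProcedure
\end{algorithmic}
\end{algorithm}

If $x$ lies in the product of the marginal supports, then so does $y$. For bounded models, Equation \ref{eq:recover} therefore contains the first theorem of \citet{bhattacharjee2025}. It also improves their second one, because $(f-\bar f)^2\leq|f-\bar f|$ below when $f$ takes values in $[0,1]$.

\begin{corollary}[Product Backgrounds]
If $\mu$ is a product distribution and $\bar f(x):=\E f(x,z_d)$, then $\E_\mu|f-\bar f|\leq(2d-1)\,\E_\mu|\phi^f|$.
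\end{corollary}
\begin{proof}
By independence, the law of $y$ depends on $C$ only through $c_0$ and $c_k$. When $c_k-c_0\geq2$, inserting or deleting $c_0+1$ reverses $\sigma$, so these sets cancel. What remains is $Nh=d\,h-\sum_{j\in[n]}R_jh$, where $R_j$ averages out feature $j$. Each $R_j$ is a contraction of $L^1(\mu)$. Independence also gives $\phi^f(\cdot,a)=M(f(\cdot,a)-\bar f)$, so $f(\cdot,a)-\bar f=N\phi^f(\cdot,a)$.
\end{proof}

For a single baseline, this short form of $N$ also follows from efficiency and the balanced contributions of \citet{myerson1980}. We now show that the cancellation disappears for the backgrounds met in practice.

\subsection{Hide a Feature}

\begin{definition}[Tie-Free Background]
A background is tie-free if it is uniform on $m$ rows and each of its first $n$ columns has $m$ distinct entries. Feature $j$ of $y\in\R^n$ copies row $q$ if $y_j$ is the $j$th entry of that row. The input $y$ is fresh if it copies no row.
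\end{definition}

A sample from any distribution with atomless marginals is almost surely tie-free, and a new draw from that distribution is almost surely fresh.

Suppose that $\mu$ is uniform on $m$ rows. In \textbf{Algorithm \ref{alg:recombine}}, let the pattern $p\in\{0,\ldots,m\}^n$ record which row overwrites each feature, with $0$ for none. Define
\begin{equation}\label{eq:nu}
\nu(p'):=(2^d-1)\,\E[\sigma\one(p=p')],\qquad K_{d,m}:=\sum_{p'}|\nu(p')|.
\end{equation}
These quantities depend only on $d$ and $m$.

\begin{lemma}[Fresh Inputs]\label{lem:fresh}
If $\mu$ is uniform on $m$ rows, then $K(\mu)\leq K_{d,m}$. If it is tie-free, equality holds, and there is a function $g$ with $\|g\|=1$ and $\|Mg\|=1/K_{d,m}$ that equals $1$ at every fresh input.
\end{lemma}
\begin{proof}
By \textbf{Lemma \ref{lem:reduction}} and \textbf{Theorem \ref{thm:inversion}}, $K(\mu)$ is the operator norm of $N$. Since $y$ is a function of $x$ and $p$, this norm is at most $K_{d,m}$. In the tie-free case, let $p(y)$ list the rows copied by the features of $y$, and put $h(y):=\operatorname{sign}\nu(p(y))$. If $x$ is fresh, then $p(y)=p$ in the algorithm, so $Nh(x)=K_{d,m}$. Take $g=Nh/K_{d,m}$.
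\end{proof}

We can now combine these results into our main Theorem.

\begin{theorem}[Sharp Soundness]\label{thm:sharp}
For every background and every model,
\[
\osc(f)\leq(2^d-1)\osc(\phi^f).
\]
Every tie-free background with $m$ rows has $K(\mu)\geq(1-d^2/m)(2^d-1)$. Hence $\sup_\mu K(\mu)=2^d-1$.
\end{theorem}
\begin{proof}
The upper bound follows from Equations \ref{eq:recover} and \ref{eq:sample}. For the lower bound, let $h(y)$ be $1$ or $-1$ according as $y$ copies an even or odd number of distinct rows, and let $x$ be fresh. With probability at least $1-\binom n2/m$, the $k$ rows drawn by the algorithm are distinct, and then $\sigma h(y)=1$. Thus $\E[\sigma h(y)]\geq1-d^2/m$.
\end{proof}

To interpret the lower bound, take any $s:\R\to[-1,1]$ that vanishes on the last column of the background, and take $g$ from \textbf{Lemma \ref{lem:fresh}}. The model $f=s(a)g(x)$ is bounded by one, and for fresh $x$ it depends on \emph{nothing but} the last feature. Yet \textbf{Lemma \ref{lem:reduction}} gives $|\phi^f|\leq1/K_{d,m}$ at every input.

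The next result shows the same failure on the data itself, in the error measure of \citet{bhattacharjee2025}.

\begin{theorem}[Hidden Feature]\label{thm:hidden}
For $d\geq10$, there are a finitely supported background $\mu$ and a model $f:\R^d\to[0,1]$ such that $|\phi^f|\leq2^{-d}$ everywhere, while every model $f'$ that ignores the last feature has
\[
\E_\mu(f-f')^2\geq\frac1{500}\qquad\text{and}\qquad\E_{\mu^*}(f-f')^2\geq\frac1{500}.
\]
\end{theorem}
\begin{proof}
Let $m=250d^2$, let $z_1=\cdots=z_n$ be uniform on $[m]$, and let $z_d$ be an independent fair sign. Define
\[
h(y):=(-1)^{|\{y_1,\ldots,y_n\}|},\qquad g:=\frac{Nh}{2^d-1},\qquad f(x,a):=\frac{1+\operatorname{sign}(a)g(x)}2.
\]
By Equation \ref{eq:sample}, $g(x)=\E[\sigma h(y)]\in[-1,1]$. By \textbf{Lemma \ref{lem:reduction}}, $|\phi^f|\leq1/(2^{d+1}-2)\leq2^{-d}$. Under both distributions the last feature is an independent fair sign, so $\E(f-f')^2\geq\E g^2/4$.

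Let $r=c_k-c_0$ be the number of overwritten features. Exactly $(d-r)\max\{1,2^{r-1}\}$ sets $C$ give this value. Since $k\leq r$, the $k$ drawn values differ from each other and from the $n-r$ retained entries of $x$, except with probability at most $\binom n2/m\leq0.002$. Ignoring this exception changes $\E[\sigma h(y)]$ by at most $0.004$. We consider two kinds of inputs.
\begin{enumerate}
\item Suppose all entries of $x$ are equal. Then $\sigma h(y)$ is $1$ if $r=n$ and $-1$ otherwise. As $\Prob(r=n)=2^{n-1}/(2^d-1)<0.251$, we get $g(x)\leq-0.49$. This proves the bound under $\mu$.
\item Suppose all entries of $x$ are distinct. Then $y$ has $n-r+k$ distinct entries, so $\sigma h(y)=(-1)^{n-r}$. Extracting the coefficient of $X^n$ in $(1-X)/((1-2X)(1+X)^2)$ gives
\[
\sum_{r=0}^n(d-r)\max\{1,2^{r-1}\}(-1)^{n-r}=\frac{2^d-(-1)^d(6d+1)}9.
\]
For $d\geq10$ this exceeds $0.104\,(2^d-1)$, so $g(x)\geq0.1$. Such inputs have probability at least $0.998$ under $\mu^*$, and $0.998\cdot0.01/4>1/500$.\qedhere
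\end{enumerate}
\end{proof}

\section{Soundness for Tree Ensembles}\label{sec:ensembles}

TreeSHAP is often applied to shallow trees on many features, where $2^d-1$ is far too pessimistic. We now find the right factor for these models.

\subsection{Two Estimates for the Inverse}

For a leaf $u_T$ and a complex number $\rho$, put
\begin{equation}\label{eq:Nrho}
N_\rho u_T:=\sum_{k\geq0}\rho^k\sum_{B\in\Pi_k(T)}w(B)\,\bar u_{B_1}\cdots\bar u_{B_k}\,u_{B_0}.
\end{equation}
By \textbf{Corollary \ref{cor:dummy}}, $N_{-1}u_T=Nu_T$. Although $N$ can have exponential norm, it is small on any one leaf.

\begin{lemma}[Leaf Bound]\label{lem:leafbound}
Let $|T|=t$ and $|1+\rho|\leq1$. Then $N_\rho u_T$ is a combination of the leaves $u_S$, $S\subseteq T$, whose coefficients have total modulus at most $(t+1)^2$.
\end{lemma}
\begin{proof}
The coefficient of $u_T$ is $t+1$. Now fix $B_0=S\neq T$ and let $r=t-|S|$. A tuple $(B_1,\ldots,B_k)$ arises from exactly $|B_1|!\cdots|B_k|!$ orderings of $T\setminus S$ by cutting the ordering into consecutive pieces.

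In the complex space $L^2(\mu)$, let $u_j$ act by multiplication and let $E$ be the orthogonal projection onto the constants. The coefficient of $u_S$ equals
\[
\frac{(|S|+1)!}{t!}\sum_{(j_1,\ldots,j_r)}\rho\;\E\big[u_{j_1}(I+\rho E)u_{j_2}\cdots(I+\rho E)u_{j_r}1\big],
\]
where the sum runs over the orderings of $T\setminus S$. Indeed, choosing $\rho E$ in a factor amounts to making a cut there. The operator $I+\rho E$ is normal with eigenvalues in $\{1,1+\rho\}$, so it is a contraction, as is each $u_j$. Since $|\rho|\leq2$, the coefficient has modulus at most $2(|S|+1)/\binom t{|S|}$. The total is at most $t+1+2(1+\cdots+t)=(t+1)^2$.
\end{proof}

Let $h$ be an ensemble of depth $t\leq n$ on $\R^n$, and pad each leaf to exactly $t$ features. Fix $x$. Applying Equation \ref{eq:Nrho} leaf by leaf and evaluating at $x$ gives a polynomial
\[
P(\rho)=\sum_{k=0}^tP_k\rho^k\qquad\text{with}\qquad P(-1)=Nh(x).
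\]
\textbf{Lemma \ref{lem:leafbound}} bounds $P$ in terms of the weight of $h$. The next Lemma bounds it in terms of $\|h\|$.

\begin{lemma}[Uniform Bound]\label{lem:uniform}
Let $D=t+1\geq2$. Then $|P(-1)|\leq6^D\|h\|$, and $|P(\rho)|\leq De^{6D|\rho|}\|h\|$ whenever $|\rho|\leq1/4$.
\end{lemma}
\begin{proof}
For $j\geq0$, draw a probability vector on $\{0,\ldots,j\}$ from the Dirichlet distribution with parameters $(2,1,\ldots,1)$. Given this vector, assign independent labels to the features. Form $y$ by copying $x$ on label $0$ and $z^l$ on label $l$, and let $F_j:=\E h(y)$. Clearly $|F_j|\leq\|h\|$.

By the formula for Dirichlet moments, the labels split a given set of $t$ features into given, possibly empty, classes $B_0,\ldots,B_j$ with probability
\[
\frac{(j+1)!}{(t+j+1)!}\,(|B_0|+1)!\,|B_1|!\cdots|B_j|!.
\]
There are $\binom jk$ choices for the $k$ nonempty classes among $B_1,\ldots,B_j$. Summing over the leaves of $h$, we obtain $\binom{t+j+1}tF_j=\sum_k\binom jkP_k$. Binomial inversion gives
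\[
|P_k|\leq\|h\|\sum_{j=0}^k\binom kj\binom{t+j+1}t.
\]
Summing over $k\leq t$ yields $|P(-1)|\leq\|h\|\sum_j\binom{t+1}{j+1}2^{t+j+1}\leq6^D\|h\|$. The same inequality gives $|P_k|\leq2^k\binom{t+k+1}t\|h\|\leq2^kD\binom{D+k}k\|h\|$. Therefore, for $|\rho|\leq1/4$,
\[
|P(\rho)|\leq D(1-2|\rho|)^{-(D+1)}\|h\|\leq De^{4(D+1)|\rho|}\|h\|\leq De^{6D|\rho|}\|h\|.\qedhere
\]
\end{proof}

\subsection{Leaves that Cancel}

For the lower bound we need an ensemble that is small everywhere but has a large inverse. Let $\mu$ be tie-free with $m$ rows, and fix $t$ features. For $A\subseteq[m]$, let $v_A$ be the leaf that equals one when none of these features copies a row of $A$.

At a fresh input, each overwritten block passes this test with probability $1-|A|/m$. By \textbf{Corollary \ref{cor:dummy}} and Equation \ref{eq:sample},
\begin{equation}\label{eq:vA}
Nv_A(x)=\sum_{\emptyset\neq C\subseteq\{0,\ldots,t\}}\Big(\frac{|A|}m-1\Big)^{|C|-1}=\sum_{j=0}^t\Big(\frac{|A|}m\Big)^j.
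\end{equation}
To combine these leaves, we use the link between powers, cosines and random walks that underlies the approximation of monomials \citep{newman1976}.

\begin{lemma}[Cancellation]\label{lem:cancel}
There is an absolute constant $C_1$ such that, for all integers $m,\ell\geq1$, some real numbers $(\alpha_A)_{A\subseteq[m]}$ have the following properties.
\begin{enumerate}
\item $\sum_A|\alpha_A|\leq1$, and $\big|\sum_{A:A\cap Q=\emptyset}\alpha_A\big|\leq2^{-\ell}$ for every $Q\subseteq[m]$.
\item $G(t):=\sum_A\alpha_A\sum_{j=0}^t(|A|/m)^j$ is nonnegative and nondecreasing in $t$.
\item If $8\ell\leq t\leq m$, then $G(t)\geq\exp(-C_1(1+\ell^2/t))$.
\end{enumerate}
In particular, $h=\sum_A\alpha_Av_A$ satisfies $\|h\|\leq2^{-\ell}$, and $Nh=G(t)$ at every fresh input.
\end{lemma}
\begin{proof}
Write $\tau=(1-\cos\theta)/4\in[0,1/2]$ and set
\[
\alpha_A:=\frac1\pi\int_0^\pi(1-\tau)^{|A|}\tau^{m-|A|}\cos(\ell\theta)\,d\theta.
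\]
Then $\sum_A|\alpha_A|\leq1$. The sum over the sets $A$ that avoid $Q$ is $\frac1\pi\int_0^\pi\tau^{|Q|}\cos(\ell\theta)\,d\theta$. It vanishes by orthogonality if $|Q|<\ell$, and has modulus at most $2^{-\ell}$ otherwise. This proves the first property.

Let $(\xi_j)$ be the random walk from $0$ with steps $-1,0,1$ of probabilities $1/8,3/4,1/8$. A step has characteristic function $1-\tau$, so
\[
\frac1\pi\int_0^\pi(1-\tau)^j\cos(\ell\theta)\,d\theta=\Prob(\xi_j=\ell).
\]
Independently of the walk, draw uniform rows with replacement, and let $J_j$ count the distinct rows among the first $j$. The number $(|A|/m)^j$ is the probability that all of them lie in $A$. Its average with the weights $(1-\tau)^{|A|}\tau^{m-|A|}$ is thus $\E(1-\tau)^{J_j}$. Hence
\[
G(t)=\sum_{j=0}^t\Prob(\xi_{J_j}=\ell),
\]
which proves the second property.

Since $J_j$ increases by steps of at most one, $G(t)$ is at least the probability that the walk reaches $\ell$ by time $J_t$. For $t\leq m$ we have $J_t\leq t$ and $\E J_t\geq t-\binom t2/m\geq t/2$. So $J_t\geq r:=\lceil t/4\rceil$ with probability at least $1/3$.

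By the central limit theorem, $c_*:=\inf_{j\geq1}\Prob(\xi_j\geq\sqrt j)$ is positive. Put $b=\lceil2\ell^2/r\rceil$, which is at most $r$ because $\ell\leq r/2$. Consider $b$ consecutive stretches of $j=\lfloor r/b\rfloor\geq r/(2b)$ steps. With probability at least $c_*^b$, the walk gains at least $\sqrt j$ on each of them, for a total of at least $\sqrt{br/2}\geq\ell$. Therefore $G(t)\geq\frac13c_*^{1+8\ell^2/t}$, which is the third property. The last sentence follows from the first property and Equation \ref{eq:vA}.
\end{proof}

\subsection{The Rate for Ensembles}

The upper bound below interpolates between our two estimates along an arc of a circle. This device is familiar from \citet{borwein1997} and from population recovery \citep{de2020}.

\begin{theorem}[Soundness for Ensembles]\label{thm:ensembles}
Let $2\leq D\leq d$ and $V\geq D^3$. For every background, every ensemble $f$ of depth $D$ and weight at most $V\osc(f)$ satisfies
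\[
\osc(f)\leq\min\big\{6^D,\;e^{27\sqrt{D\log V}}\big\}\,\osc(\phi^f).
\]
Conversely, there are absolute constants $c,D_0>0$ such that, for $D\geq D_0$, every tie-free background with at least $D$ rows admits such an ensemble with
\[
\osc(f)\geq e^{c\min\{D,\sqrt{D\log V}\}}\,\osc(\phi^f)>0.
\]
\end{theorem}
\begin{proof}
We start with the upper bound. We may assume $\osc(f)=1$, and we let $\epsilon=\osc(\phi^f)$. Since $f$ takes finitely many values, there are $x,a,b$ such that $g=f(\cdot,a)-f(\cdot,b)$ has $|g(x)|=1$. The leaves that ignore the last feature cancel in $g$, so $g$ has depth $t=D-1$ and weight at most $V$. By \textbf{Lemmas \ref{lem:reduction} \& \ref{lem:leaf}}, the same holds for $h=Mg$, and $\|h\|\leq\epsilon$.

The polynomial $P$ associated with $h$ and $x$ has $|P(-1)|=1$. So \textbf{Lemma \ref{lem:uniform}} gives $1\leq6^D\epsilon$, which suffices when $\log V>D$. Otherwise, put $\eta=\sqrt{(\log V)/D}/(4\pi)$ and consider the circle $\rho=-1+e^{i\theta}$. On the whole circle, $|P|\leq D^2V$ by \textbf{Lemma \ref{lem:leafbound}}. On the arc $|\theta|\leq\pi\eta$ we have $|\rho|\leq\pi\eta\leq1/4$, so \textbf{Lemma \ref{lem:uniform}} applies. As $\log|P|$ is subharmonic,
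\[
0=\log|P(-1)|\leq\eta\big(\log(D\epsilon)+6\pi D\eta\big)+(1-\eta)\log(D^2V).
\]
Using $D\leq D^2V\leq V^2$, we conclude that
\[
\log(1/\epsilon)\leq6\pi D\eta+\frac{2\log V}\eta=\Big(\frac32+8\pi\Big)\sqrt{D\log V}\leq27\sqrt{D\log V}.
\]

For the lower bound, take $h$ from \textbf{Lemma \ref{lem:cancel}} with $t=D-1$ and $\ell=\lfloor\delta\min\{D,\sqrt{D\log V}\}\rfloor$, where $\delta>0$ is a small absolute constant. Then $8\leq8\ell\leq t$ for large $D$. Let $f=\one(a>0)Nh(x)$. By \textbf{Lemma \ref{lem:leafbound}}, $f$ has depth $D$ and weight at most $D^2\leq V^{2/3}$. Moreover,
\[
0<\osc(\phi^f)=\|h\|\leq2^{-\ell},\qquad\osc(f)\geq e^{-C_1(1+\ell^2/t)}.
\]
Since $\ell^2/t\leq2\delta^2\log V$, we have $\osc(f)\geq V^{-1/3}$ for small $\delta$ and large $D$. So the condition on the weight holds. Since also $\ell^2/t\leq2\delta\ell$, the ratio $\osc(f)/\osc(\phi^f)$ is at least $e^{-C_1}2^{\ell/2}$ for small $\delta$.
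\end{proof}

The bound $6^D$ does not involve the weight. Hence, for shallow ensembles, uniformly small TreeSHAP values do certify a small effect, whatever the background and the number of features or trees.

\section{Extension to Small Backgrounds}\label{sec:small}

The lower bound of \textbf{Theorem \ref{thm:sharp}} needs more than $d^2$ rows, whereas practical backgrounds are often much smaller. By \textbf{Lemma \ref{lem:fresh}}, the next Theorem gives the soundness constant of every tie-free background, up to constants in the exponent.

\begin{theorem}[Soundness with $m$ Rows]\label{thm:rows}
For all $d\geq2$ and $m\geq1$,
\[
\log K_{d,m}=\Theta\big(m\log(1+d/m)\big),
\]
with absolute implied constants.
\end{theorem}
\begin{proof}
On the open unit polydisc of $\mathbb C^m$, expand
\[
\Gamma(X):=\Big(\frac1m\sum_{q=1}^m\frac1{1-X_q}\Big)^{-1}=\sum_{\beta\in\mathbb Z_{\geq0}^m}\gamma_\beta X^\beta.
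\]
In \textbf{Algorithm \ref{alg:recombine}}, attach a factor $X_q$ to each feature overwritten by row $q$. A block of size $b$ then has mean $\frac1m\sum_qX_q^b$. The signed sum of the products of these means, over all sequences of block sizes, is the formal series
\[
\sum_{k\geq0}(-1)^k\Big(\frac1m\sum_q\frac{X_q}{1-X_q}\Big)^k=\Gamma(X).
\]
A sequence of total size $r\leq n$ comes from $d-r$ sets $C$. So the patterns that use each row $q$ exactly $\beta_q$ times have total $\nu$-mass $(d-|\beta|)\gamma_\beta$, where $|\beta|=\sum_q\beta_q$. By symmetry, $\nu$ is constant on these patterns. Therefore
\begin{equation}\label{eq:Kdm}
K_{d,m}=\sum_{|\beta|\leq n}(d-|\beta|)\,|\gamma_\beta|.
\end{equation}

We first prove the upper bound. Since $1/(1-X_q)$ has real part above $1/2$, we have $|\Gamma|\leq2$, and Parseval's identity gives $\sum_\beta\gamma_\beta^2\leq4$. By Cauchy--Schwarz,
\[
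K_{d,m}\leq2d\binom{n+m}m^{1/2}\leq2d\,\big(e(1+d/m)\big)^{m/2}.
\]
This suffices for $m\leq d$. For $m>d$, we use $K_{d,m}\leq2^d$.

For the lower bound, let $H_0$ be a large absolute constant. The term $\beta=0$ shows that $K_{d,m}\geq d$, which settles the range $m<45$.

Next suppose $n<H_0m$, and put $t=\min\{n,m\}$, so that $m\log(1+d/m)=O(t)$. For large $t$, \textbf{Lemma \ref{lem:cancel}} with $\ell=\lfloor\delta t\rfloor$ and small $\delta$ gives $K_{d,m}\geq2^\ell G(t)\geq e^{\Omega(t)}$. For bounded $t$, we use $K_{d,m}\geq2$.

Finally, suppose $m\geq45$ and $H:=\lfloor n/m\rfloor\geq H_0$. The Laguerre polynomials $L_b:=L_b^{(-1)}$ are defined by $\exp(-vX/(1-X))=\sum_bL_b(v)X^b$. Writing $1/Y=\int_0^\infty e^{-\lambda Y}d\lambda$ in the definition of $\Gamma$, and substituting $\lambda=mv$, we get
\[
\gamma_\beta=m\int_0^\infty e^{-mv}\prod_{q=1}^mL_{\beta_q}(v)\,dv.
\]
Fej\'er's formula \citep[Theorem 8.22.1]{szego1975} states that
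\[
L_b(1)=\sqrt{e/\pi}\;b^{-3/4}\cos(2\sqrt b+\pi/4)+O(b^{-5/4}).
\]
Hence $\Psi:=\sum_{b=0}^H\operatorname{sign}(L_b(1))L_b$ has $\Psi(1)\geq2c'H^{1/4}$ for an absolute $c'>0$. As $\Psi$ has degree at most $H$, Markov's inequality gives $\max|\Psi'|\leq2H^2\max|\Psi|$ on $[0,1]$. So $|\Psi|\geq c'H^{1/4}$ on a subinterval of $[0,1]$ of length $1/(4H^2)$.

Let $m'\in\{m-1,m\}$ be even. In Equation \ref{eq:Kdm}, keep the vectors $\beta$ supported on $[m']$ with entries at most $H$. We obtain
\[
K_{d,m}\geq m\int_0^\infty e^{-mv}\Psi(v)^{m'}dv\geq\frac{e^{-m}(c'H^{1/4})^{m-1}}{4H^2}\geq H^{m/10}.
\]
The last step holds for large $H_0$ because $(m-1)/4-2\geq m/5$.
\end{proof}

\subsection{Application to Binary Features}

A tie-free background needs features with many values. One might hope that the problem disappears for binary features, such as one-hot columns treated as separate players. It does not.

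\begin{theorem}[Binary Features]\label{thm:binary}
There is an absolute $c>0$ such that, for all large $d$, some background and some model on $\{0,1\}^d$ satisfy $\osc(f)\geq e^{c\sqrt d}\,\|\phi^f\|>0$, where both suprema are taken over $\{0,1\}^d$.
\end{theorem}
\begin{proof}
Let $m=\lfloor\sqrt{n/10}\rfloor$, and form $m$ disjoint classes of $10m$ features. Let $(z_1,\ldots,z_n)$ be uniform on $m$ rows, where row $q$ is the indicator of class $q$. Let $z_d$ be an independent fair bit. For $h:\{0,1\}^n\to\R$, the model $f=(2a-1)Nh(x)$ has $\|\phi^f\|=\|h\|$. It thus suffices to find $h\neq0$ with $Nh(0)\geq e^{\Omega(m)}\|h\|$.

Draw $L=m^2$ independent uniform rows $q_1,\ldots,q_L$. Consider an auxiliary background with $m$ rows and $L$ binary features, in which feature $i$ is the indicator of row $q_i$. For $A\subseteq[m]$, let $u^A$ be the leaf that requires $y_i=0$ whenever $q_i\in A$. By \textbf{Lemma \ref{lem:leafbound}}, $|Nu^A(0)|\leq(L+1)^2$.

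By Equation \ref{eq:Nrho}, $Nu^A(0)$ is multilinear in the $L$ factors of the leaf, each viewed as its list of values at the input and at the $m$ rows. These factors are independent. Each has value $1$ at the input and mean value $1-\one(q\in A)/m$ at row $q$. The same means arise from a factor that is, with probability $1/m$, a factor of the leaf $v_A$ at a fresh input, and is otherwise the constant $1$. So \textbf{Corollary \ref{cor:dummy}} and Equation \ref{eq:vA} give
\[
\E\,Nu^A(0)=\E\sum_{j=0}^R(|A|/m)^j,\qquad R\sim\mathrm{Binomial}(m^2,1/m).
\]

Let $\mathcal G$ be the event that no row is drawn more than $10m$ times. The exponential Markov inequality gives $\Prob(\mathcal G^c)\leq m2^{-10m}e^m$. On $\mathcal G$, we realize the auxiliary features as distinct actual features, taking feature $i$ from class $q_i$. By \textbf{Corollary \ref{cor:dummy}}, this does not change $Nu^A(0)$. With the coefficients of \textbf{Lemma \ref{lem:cancel}} for $\ell=\lfloor\delta m\rfloor$, define
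\[
h:=\E\Big[\one(\mathcal G)\sum_A\alpha_Au^A\Big].
\]
We have $u^A(y)=1$ exactly when $A$ avoids $\{q_i:y_i=1\}$, so $\|h\|\leq2^{-\ell}$. For large $m$, the central limit theorem gives $\Prob(R\geq m)\geq1/3$, and therefore
\[
Nh(0)\geq\E\,G(R)-(L+1)^2\,\Prob(\mathcal G^c)\geq\tfrac13e^{-C_1(1+\delta^2m)}-2^{-m}.
\]
For a small constant $\delta$, the right side is at least $2^{-\ell}e^{\Omega(m)}$, as required.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The leaf formula that makes Interventional TreeSHAP fast also makes Interventional SHAP invertible in closed form. The inverse shows that exact and approximate soundness behave very differently. Zero attributions rule out any effect, but small attributions can conceal an effect that is larger by a factor of $2^d-1$. This loss does not require correlations in the population, since any large sample without ties produces it. It can be avoided by using a product background, or limited by restricting the depth and weight of the trees.

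Our lower bounds use models designed for the purpose, and say nothing about how often trained models hide a feature. Two finer questions also remain. For binary features, we have only placed the best factor between $e^{\Omega(\sqrt d)}$ and $2^d-1$. In addition, the ensembles in the lower bound of \textbf{Theorem \ref{thm:ensembles}} use splits on finite sets of values and may have exponentially many leaves. We do not know the best factor for ensembles with polynomially many leaves.

\end{document}
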